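# Geodesic Lengths in Sparse Network Ensembles: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths, or geodesics, govern how quickly anything can cross a network, and it is useful to read their lengths off a statistical model without sampling from it. Loomba and Jones gave a recursion and a closed form for the geodesic length distribution in networks on $n$ nodes with conditionally independent edges of probability $O(1/n)$. We give a short, self-contained derivation for such networks, directed or undirected, from one path count and one exponential martingale. Without conditioning, it confirms the closed form at every fixed length, and at all lengths at once when the spectral radius of the expected adjacency matrix is at most a constant below one. When the source is conditioned to lie on the giant component, the stated probabilities of lengths two or more are incorrect, already for Erdős–Rényi graphs. We prove the corrected formula at every fixed length: each path must be weighted by the probability that at least one of its nodes percolates.

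## I. Introduction

A large network is often known only through a fitted model, which assigns a probability to each edge. Distances must then be computed from those probabilities. Loomba and Jones [1] proposed a general solution, in which the geodesic length distribution (GLD) of each node pair is expressed through powers of the expected adjacency matrix. The aim of this article is to obtain that distribution by a short and complete argument.

*Problem setting.* Edges are independent, possibly after conditioning on latent node locations, and have probability $O(1/n)$. The main result of Ref. [1] has three parts:

1. a self-consistent equation for the probability that a node lies on the giant component;
2. a recursion and a closed form for the GLD at fixed lengths, given that the source lies on the giant component;
3. their unconditioned versions at all lengths in the subcritical regime.

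*Prior work.* Recursions for the GLD of Erdős–Rényi (ER) graphs appear in Refs. [2, 3], and Ref. [4] adjusts them for membership of the giant component. Subcritical ER and configuration models are treated in Refs. [5, 6], and Ref. [5] reaches the small components of supercritical ER graphs by duality. The derivation in Ref. [1] extends a geodesic one edge at a time, and controls dependence by classifying nodes as percolating, dangling, supporting, bottlenecking or bridging.

The rigorous theory of the giant component in inhomogeneous graphs is due to Bollobás, Janson and Riordan [7, 8]; see Ref. [9] for digraphs. It uses a limiting kernel and a comparison with branching processes. Closest to our corrected formula is the work of Janson and Riordan [10, 11], who describe the small components by a dual kernel and sum its powers to obtain their mean size.

Most of our tools are standard. They are path counting [12], monotone iteration to a largest fixed point [7], the external field of percolation theory [13], and martingales along an exploration [14, 15], here in the exponential form of Wald's identity familiar from epidemic models [16]. We do not know an earlier source for the uniform estimate in Lemma 2.

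*Contributions.* We prove part 1 as stated. We prove part 3 for the survival function when the spectral radius is at most a constant below one. It fails at the critical point, which Ref. [1] counts as subcritical.

**Part 2 is false as stated, so we prove a corrected version**, under weaker hypotheses. The correction comes from the observation that also shortens the proof. Once a path is present, its source reaches exactly what its whole node set reaches, and that does not depend on the edges of the path.

The proof uses three elementary lemmas. It needs no classification of nodes, branching process, limiting kernel or earlier theorem on giant components. The no-bottleneck hypothesis of Ref. [1] enters only afterwards, to turn additive errors into relative ones and to show that the giant component is unique.

*Overview.* Section II states the theorem, derives it from the lemmas of Appendix A, and compares it with Ref. [1]. Section III allows random node locations. Section IV treats specific models and gives the counterexamples, and Sec. V discusses limitations. Appendices B and C are not needed for the theorems.

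## II. Sparse ensemble average network

*Setup.* The network has node set $[n]$, no loops, and expected adjacency matrix $P=(p_{uv})$. It is either directed, or undirected with $P$ symmetric. We assume throughout:

1. *Independent edges:* distinct edges are present independently.
2. *Sparsity:* $p_{uv}\le C/n$ for a constant $C\ge1$.

Let $\lambda_{ij}$ be the length of a shortest path from $i$ to $j$. Let $R(S)$ be the set of nodes reachable from a set $S$, including $S$ itself. Fix any sequence $m\to\infty$ with $m=o(n)$, and define the event that $i$ lies on the giant component by
$$\phi_i=\{|R(i)|\ge m\}.$$
The answer will not depend on $m$. The proof also allows $m=\delta n$ with $\delta\to0$ after $n\to\infty$, so $\phi_i$ expresses that $i$ reaches order $n$ nodes.

Let $\rho$ be the largest solution in $[0,1]^n$ of
$$\rho=\mathbf 1-\exp(-P\rho),\tag{1}$$
which exists by Appendix A2. Put $q_v=1-\rho_v$ and $Q=\operatorname{diag}(q)$.

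**Theorem 1 (Geodesic length distribution).** *Under independence and sparsity, the following hold as $n\to\infty$, uniformly in $P$ and in $i\ne j$.*

*(a) $\mathbb P(\phi_i)=\rho_i+o(1)$.*

*(b) For each fixed $l\ge1$,*
$$\mathbb P(\lambda_{ij}=l)=[P^l]_{ij}+O(n^{-2}),\tag{2}$$
$$\mathbb P(\lambda_{ij}=l,\ \phi_i)=[P^l-Q(PQ)^l]_{ij}+o(n^{-1}).\tag{3}$$

*(c) If the spectral radius of $P$ is at most a constant $\tau<1$, then*
$$\sum_{l\ge1}\left|\mathbb P(\lambda_{ij}=l)-[P^l]_{ij}\right|=O(n^{-2}).\tag{4}$$

### A. Supercritical regime

We begin with part (b). The argument is valid in every regime.

A *walk* $\gamma=(v_0,\dots,v_l)$ has weight $w(\gamma)=\prod_{t=1}^l p_{v_{t-1}v_t}$, and is a *path* if its nodes are distinct. Sums over $\gamma$ run over paths of length $l$ from $i$ to $j$. Let $O_\gamma$ be the event that all edges of $\gamma$ are present, and put
$$W_l=\sum_\gamma w(\gamma),\qquad M_k=\max_{u,v}[P^k]_{uv}\le\frac{C^k}{n},\qquad g_l=\sum_{k=1}^lM_k.$$

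A walk from $i$ to $j$ that is not a path has $v_a=v_{a+k}$ for some $1\le k<l$ and one of at most $l$ values of $a$. For given $a$ and $k$, summing over the closed portion first bounds the total weight by $M_kM_{l-k}$. Hence
$$0\le[P^l]_{ij}-W_l\le l\sum_{k=1}^{l-1}M_kM_{l-k}.\tag{5}$$

A path that is present is usually the only geodesic. Precisely, Lemma 1 shows that for every event $E$,
$$0\le\sum_\gamma\mathbb P(O_\gamma\cap E)-\mathbb P(\{\lambda_{ij}=l\}\cap E)\le l^2g_lW_l.\tag{6}$$
For fixed $l$, both right-hand sides are $O(n^{-2})$. Taking $E$ to be the sure event proves Eq. (2).

Now take $E=\neg\phi_i$, and write $R(\gamma)$ for the set reachable from the nodes of $\gamma$. On $O_\gamma$ we have $R(i)=R(\gamma)$. Moreover, $R(\gamma)$ does not depend on edges between nodes of $\gamma$, since any route out of $\gamma$ can be started at its last visit to $\gamma$. This gives the exact identity
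$$\mathbb P(O_\gamma\cap\neg\phi_i)=w(\gamma)\,\mathbb P(|R(\gamma)|<m).\tag{7}$$
In Sec. II B we show that, uniformly over sets $S$ of bounded size,
$$\mathbb P(|R(S)|<m)=\prod_{v\in S}q_v+o(1).\tag{8}$$
Since $W_l=O(1/n)$, Eqs. (6)–(8) give
$$\mathbb P(\lambda_{ij}=l,\ \neg\phi_i)=\sum_\gamma w(\gamma)\prod_{t=0}^lq_{v_t}+o(n^{-1}).$$
By Eq. (5), extending this sum to all walks adds $O(n^{-2})$, and the extended sum is $[Q(PQ)^l]_{ij}$. Subtracting from Eq. (2) proves Eq. (3).

### B. Percolation probability

We next prove Eq. (8), whose case $S=\{i\}$ is part (a). Put $F(f)=P(\mathbf 1-e^{-f})$. By Eq. (1), the largest fixed point of $F$ is $y=P\rho$, and $q=e^{-y}$.

Call non-negative vectors $y^-,y^+$ *brackets with margin $h$* if
$$y^+\ge F(y^+)+h\ \text{ everywhere},\qquad y^-\le F(y^-)-h\ \text{ wherever }y^->0.\tag{9}$$
Given $\epsilon\in(0,1)$, Lemma 2 provides brackets whose margin $h>0$ depends only on $\epsilon$ and $C$, and which satisfy
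$$y^-\le y\le y^+\le y^-+(C+2)\epsilon.\tag{10}$$
For large $n$, Lemma 3 turns these into the bounds
$$\exp\Big(-\sum_{v\in S}y_v^+\Big)-e^{-hm/2}\ \le\ \mathbb P(|R(S)|<m)\ \le\ \exp\Big(-\sum_{v\in S}y_v^-\Big).\tag{11}$$
The error in Eq. (8) is therefore at most $|S|(C+2)\epsilon+e^{-hm/2}$. Let $n\to\infty$ and then $\epsilon\to0$.

### C. Subcritical regime

For part (c) we need $M_k$ to decay geometrically, and the upper bracket supplies this. Fix $s\in(\tau,1)$ and $\delta\in(0,1-s)$, and apply Lemma 2 to $P/s$. Its largest fixed point $y$ is zero, because $y\le(P/s)^ky\to0$.

With $\epsilon=\delta/(C/s+2)$, Eqs. (9) and (10) therefore give
$$h\le y^+\le\delta,\qquad s\,y^+\ge P(\mathbf 1-e^{-y^+})\ge(1-\delta)Py^+.$$
Thus $Py^+\le\theta y^+$ with $\theta=s/(1-\delta)<1$. Since $\mathbf 1\le y^+/h$, the row sums of $P^k$ are at most $\theta^k/h$, and so
$$M_k\le\frac{C\theta^{k-1}}{hn}.\tag{12}$$
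The right-hand sides of Eqs. (5) and (6) are now $O(l^2\theta^ln^{-2})$ uniformly in $l$. Summing over $l$ proves Eq. (4) and completes the proof of Theorem 1. ∎

### D. Closed form of the GLD

Following Ref. [1], define the survival function and the conditional probability mass function by
$$[\Psi_l]_{ij}=\mathbb P(\lambda_{ij}>l\mid\phi_i),\qquad[\Omega_l]_{ij}=\mathbb P(\lambda_{ij}=l\mid\lambda_{ij}\ge l,\ \phi_i),$$
with zero diagonal entries. In each case covered by Theorem 1, $\mathbb P(\lambda_{ij}\le l)\le g_l=O(1/n)$. The next statement thus follows from $e^{-t}=1-t+O(t^2)$.

**Corollary 1 (Closed form).** *(a) If $\rho_i$ is bounded away from zero and $l$ is fixed, then*
$$
\begin{aligned}
[\Omega_l]_{ij}&=\rho_i^{-1}[P^l-Q(PQ)^l]_{ij}+o(n^{-1}),\\
[\Psi_l]_{ij}&=\exp\Big(-\rho_i^{-1}\sum_{k=1}^l[P^k-Q(PQ)^k]_{ij}\Big)+o(n^{-1}).
\end{aligned}\tag{13}
$$
*(b) If the conditioning on $\phi_i$ is dropped, then*
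$$[\Omega_l]_{ij}=[P^l]_{ij}+O(n^{-2}),\qquad[\Psi_l]_{ij}=\exp\Big(-\sum_{k=1}^l[P^k]_{ij}\Big)+O(n^{-2}).\tag{14}$$
*This holds for fixed $l$ in every regime, and uniformly in $l$ under the hypothesis of Theorem 1(c).*

Equation (14) is the subcritical closed form of Ref. [1]. Appendix B converts the errors into relative ones for networks without bottlenecks.

*Recursive form.* The recursion of Ref. [1] consists of the identity $[\Psi_l]_{ij}=(1-[\Omega_l]_{ij})[\Psi_{l-1}]_{ij}$ and the approximation
$$[\Omega_l]_{ij}\approx1-\prod_{u\ne i,j}\big(1-[\Omega_{l-1}]_{iu}[\Psi_{l-2}]_{iu}\,p_{uj}\big).\tag{15}$$
Started from $\Omega_1=P$ and $[\Psi_0]_{ij}=1$, its solution is at most $[P^l]_{ij}$ by the union bound. Each step therefore retains at least a fraction $(1-g_l)^2$ of $\sum_{u\ne i,j}[\Omega_{l-1}]_{iu}p_{uj}$, with one factor for $\Psi$ and one for linearizing the product. By induction the solution is at least $(1-2lg_l)W_l$. It thus obeys the same estimates as the true probability, and the unconditioned recursion is as accurate as Eq. (14).

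*The missing term.* With the conditioning and $l$ fixed, the right-hand side of Eq. (15) is $[\Omega_{l-1}P]_{ij}+O(n^{-2})$. This leads Ref. [1] to $\Omega_l\approx\Omega_1P^{l-1}$. However, Eq. (13) gives
$$[\Omega_l]_{ij}=[\Omega_{l-1}P]_{ij}+\frac{\rho_j}{\rho_i}\,[(QP)^l]_{ij}+o(n^{-1}).\tag{16}$$
The extra term counts paths that are attached to the rest of the giant component only through the target $j$.

For $l=1$, reading $\Omega_0$ as the identity, Eq. (16) is exactly the initial condition of Ref. [1]. For $l\ge2$ the term is lost in the first-order bridging lemma of that paper, which treats $\phi_i$ as unaffected by the last edge of the geodesic. Both versions of $\Psi_l$ tend to one, so the discrepancy shows in $\Omega_l$ and in $1-\Psi_l$.

*Directed networks.* For digraphs, Ref. [1] conditions on $i$ lying on the "putative" giant in-component of $j$. Let $U_j$ be the set of nodes from which $j$ can be reached along edges of positive probability. We read that event as $|R(i)\cap U_j|\ge m$.

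A possible path that ends in $U_j$ lies entirely in $U_j$. Theorem 1 therefore covers this event once the rows and columns of $P$ outside $U_j$ are set to zero. Similarly, part (c) needs its spectral hypothesis only on the nodes of possible walks from $i$ to $j$.

## III. Sparse general random network

Now let the nodes have independent locations $X_u$ in a probability space $(V,\mu)$. Given the locations, edges are independent with $p_{uv}=\kappa(X_u,X_v)/n$, where $\kappa$ is measurable and $0\le\kappa\le C$. Continuity is not needed.

*Integral operator.* Put $(Tf)(x)=\int\kappa(x,z)f(z)\,d\mu(z)$. Let $\rho=1-q$ be the largest solution of $\rho=1-e^{-T\rho}$. With $z_0=x$ and $z_l=x'$, define
$$\kappa_l(x,x')=\int\prod_{t=1}^l\kappa(z_{t-1},z_t)\,d\mu(z_1)\cdots d\mu(z_{l-1}),$$
and let $\widehat\kappa_l$ be the same integral with the extra factor $\prod_{t=0}^lq(z_t)$.

**Theorem 2 (Random locations).** *Conditionally on $X_i=x$ and $X_j=x'$, Theorem 1 holds with $\rho(x)$, $\kappa_l(x,x')/n$ and $\widehat\kappa_l(x,x')/n$ in place of $\rho_i$, $[P^l]_{ij}$ and $[Q(PQ)^l]_{ij}$. In part (c), the spectral radius is that of $T$ on $L^2(\mu)$.*

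*Proof.* Each path has expected weight $n^{-l}\kappa_l(x,x')$, and the number of paths lies between $(1-l^2/n)n^{l-1}$ and $n^{l-1}$. The bypasses in Lemma 1 have their interior nodes off $\gamma$, so those locations can be averaged first. Equation (6) therefore holds with $M_k=\sup\kappa_k/n$ and with $W_l$ replaced by its mean. Hence
$$\Big(1-\frac{l^2}{n}-l^2g_l\Big)\frac{\kappa_l(x,x')}{n}\le\mathbb P(\lambda_{ij}=l)\le\frac{\kappa_l(x,x')}{n},$$
which gives Eq. (2). The proof of Eq. (12) applies to $T$, since the fixed point of $T/s$ vanishes in $L^2$ and hence everywhere. This gives Eq. (4).

Next take brackets $y^\pm$ on $V$ from Lemma 2, and evaluate them at the node locations. By Hoeffding's inequality [17], the mean of $N$ independent $[0,C]$-valued variables deviates from its expectation by more than $t$ with probability at most $2e^{-2Nt^2/C^2}$. Apply this for each $u$, conditionally on $X_u$, to
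$$\frac1n\sum_{v\ne u}\kappa(X_u,X_v)\big(1-e^{-y^\pm(X_v)}\big),$$
in which the terms $v=i,j$ contribute $O(1/n)$. A union bound over $u$ shows that, with probability $1-o(1)$, the sampled vectors are brackets for $P$ with margin $h/2$.

On that event, Lemma 3 gives Eq. (8) with $q_v=q(X_v)$ and error $O(\epsilon)+o(1)$. This proves part (a). Now insert this estimate in Eqs. (6) and (7), and average over the locations. The exceptional locations contribute $o(1/n)$, because $W_l\le C^l/n$ always. Letting $\epsilon\to0$ gives $\mathbb P(\lambda_{ij}=l,\neg\phi_i)=\widehat\kappa_l(x,x')/n+o(1/n)$, and hence Eq. (3). ∎

## IV. Key statistical network models

### A. Erdős–Rényi graph

*Counterexample on the giant component.* Take $\kappa\equiv d>1$, so that $q\in(0,1)$ solves $q=e^{-d(1-q)}$. For fixed $l$, Theorem 2 gives
$$n[\Omega_l]_{ij}\to d^l(1+q+\dots+q^l),\qquad\text{whereas}\qquad n[\Omega_1P^{l-1}]_{ij}\to d^l(1+q).$$
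The limits differ for every $l\ge2$. Their ratio increases with $l$ towards $1/(1-q^2)$, which is about $1.04$ for $d=2$ and $1.65$ for $d=1.25$.

The discrepancy does not depend on our definition of $\phi_i$. With probability $1-o(1)$, one component has linear size and all others have $O(\log n)$ nodes [18]. This remains true when the $l$ edges of $\gamma$ are inserted. So, with $m=\sqrt n$ and given $O_\gamma$, the event $\phi_i$ agrees with membership of the largest component up to probability $o(1)$. Equation (6) applies to either event.

Duality provides an independent check [5]. The small components resemble an ER graph with $qn$ nodes and mean degree $dq$. They should therefore contribute $q^2(dq)^l/(qn)=q^{l+1}d^l/n$, which is the term subtracted in Eq. (3).

*The critical point.* For $d=1$ we have $\rho=0$. By symmetry,
$$\mathbb P(\lambda_{ij}<\infty)\le\frac{m}{n-1}+\mathbb P(\phi_i)\to0.$$
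The closed-form survival function $e^{-l/n}$ nevertheless equals $e^{-1}$ at $l=n$. Thus the statement about all lengths cannot be extended to $\tau=1$.

### B. Stochastic block model and dot product graph

For a block model with affinity matrix $B$ and diagonal matrix $\Pi$ of block proportions, let $Q$ hold the values of $q$ on the blocks. Then
$$\kappa_l=B(\Pi B)^{l-1},\qquad\widehat\kappa_l=QB(\Pi QB)^{l-1}Q.$$

For a bounded dot product kernel $\kappa(x,x')=x^Tx'$, put $\Phi=\int zz^T\,d\mu$ and $\widehat\Phi=\int zz^Tq(z)\,d\mu$. Then
$$\kappa_l(x,x')=x^T\Phi^{l-1}x',\qquad\widehat\kappa_l(x,x')=q(x)q(x')\,x^T\widehat\Phi^{\,l-1}x'.$$
Bounded multiplicative graphons are the one-dimensional case. In each model, the correction costs one additional matrix power.

## V. Discussion

At a fixed length, the GLD of a sparse network is to first order a sum of path weights. Requiring the source to lie on the giant component multiplies each weight by $1-\prod_{v\in\gamma}q_v$. Treating the path as a whole makes the required independence exact, which is why one argument covers directed, reducible and periodic models.

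*Limitations.* We assume independent edges and a uniform bound on $np_{uv}$. In the supercritical regime we say nothing about lengths of order $\log n$, where most connected pairs lie. Reference [1] also restricts its asymptotic claim to fixed lengths there. Its numerical observations about longer geodesics, the steady state of its recursion, and random regular graphs are outside our scope.

## Appendix A: Technical lemmas for the GLD

### 1. Bypass probability

**Lemma 1 (Present paths are usually unique geodesics).** *Equation (6) holds for every $l\ge1$ and every event $E$.*

*Proof.* A *bypass* of $\gamma=(v_0,\dots,v_l)$ is a path of length at most $l$ from some $v_a$ to some $v_b$ with $a<b$, which has no edge of $\gamma$ and no interior node on $\gamma$. Let $B_\gamma$ be the event that a bypass is present. It is independent of $O_\gamma$, and $\mathbb P(B_\gamma)\le l^2g_l$ by the union bound.

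Any other path from $i$ to $j$ of length at most $l$ contains a bypass, namely its segment from the first departure from $\gamma$ to the next visit to $\gamma$. The events $O_\gamma\setminus B_\gamma$ are therefore disjoint, and
$$\bigcup_\gamma(O_\gamma\setminus B_\gamma)\subseteq\{\lambda_{ij}=l\}\subseteq\bigcup_\gamma O_\gamma.$$
Intersect with $E$ and use $\sum_\gamma\mathbb P(O_\gamma\cap B_\gamma)\le l^2g_lW_l$. ∎

### 2. Percolation probability

*Notation.* Let $T$ be the operator of a kernel $0\le\kappa\le C$ on a probability space $(V,\mu)$. A matrix is the case $V=[n]$ with uniform $\mu$ and $\kappa=nP$. Put $\sigma(t)=1-e^{-t}$ and $F(f)=T\sigma(f)$.

On non-negative functions, $F$ preserves order and takes values in $[0,C]$. For $h\ge0$, the iterates of $f\mapsto h+F(f)$ started from the constant $h+C$ decrease to a fixed point $y^{(h)}$, by dominated convergence. By induction, they dominate every $f\ge0$ with $f\le h+F(f)$. In particular, $y=y^{(0)}$ is the largest fixed point of $F$, and $y\le y^{(h)}$. Also $\rho=\sigma(y)$ is the largest solution of $\rho=1-e^{-T\rho}$.

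Concavity of $\sigma$ suggests shrinking $y^{(h)}$ to obtain a lower bracket. This gains little where $y^{(h)}$ is small, so we also truncate, at a scale where $y^{(h)}$ has few values.

**Lemma 2 (Uniform brackets).** *For each $\epsilon\in(0,1)$ there is $h\in(0,1]$, depending only on $\epsilon$ and $C$, for which brackets satisfying Eqs. (9) and (10) exist.*

*Proof.* Put $\beta=1-\epsilon$ and $\Delta(t)=\sigma(\beta t)-\beta\sigma(t)$. Since $\Delta'(t)=\beta(e^{-\beta t}-e^{-t})$, the function $\Delta$ increases strictly from $0$ to $\epsilon$ on $[0,\infty)$. Also $\Delta(t)\le t$. Define a decreasing positive sequence by
$$t_0=1,\qquad t_{k+1}=\frac{\Delta(t_k)}{4C}.$$
Let $r=\lceil4C\rceil$, $h=t_r$ and $y^+=y^{(h)}$, so that $y^+=F(y^+)+h$.

One of the $r$ disjoint bands $\{t_{k+1}\le y^+<t_k\}$, $0\le k<r$, has measure at most $1/(4C)$. For that $k$, set
$$a=\Delta(t_k)=4Ct_{k+1}\ge4h,\qquad y^-=\max(\beta y^+-a,\,0).$$

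Consider $D=\beta\sigma(y^+)-\sigma(y^-)$. Clearly $D\le y^+$, and $D\le a-\Delta(y^+)$ because $\sigma$ is 1-Lipschitz. Thus $D\le0$ above the band, $D\le a$ on it, and $D\le a/(4C)$ below it. It follows that $TD\le a/4+a/4$, and so
$$F(y^-)=\beta F(y^+)-TD\ge\beta(y^+-h)-\frac a2\ge\beta y^+-a+h.$$

Wherever $y^->0$, the right-hand side equals $y^-+h$, which proves Eq. (9). In particular $y^-\le F(y^-)$ everywhere, so $y^-\le y$. Finally, $y^+-y^-\le\epsilon y^++a\le(C+2)\epsilon$. ∎

**Lemma 3 (Reach of a node set).** *Let $y^\pm$ be brackets for $P$ with margin $h\in(0,1]$. If $n\ge2C^2/h$ and $0<m\le hn/C$, then Eq. (11) holds for every $S\subseteq[n]$.*

*Proof.* Initially the nodes of $S$ are active and all others are unseen. At each step, retire one active node $u$, examine its edges to unseen nodes, and activate the nodes so found. No edge is examined twice, whether or not the network is directed. The active set becomes empty after exactly $|R(S)|$ steps.

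For a vector $f\ge0$, let $Z_t=\exp(-\sum_{v\text{ active}}f_v)$ after $t$ steps. Its final value is $1$. Given the past, a step at $u$ multiplies $Z_t$ in expectation by
$$L=e^{f_u}\prod_{v\text{ unseen}}\big(1-p_{uv}\sigma(f_v)\big).$$

*Upper bound.* Take $f=y^-$, and stop early if $m$ or more nodes have been seen. Until then, the seen nodes contribute at most $Cm/n\le h$ to $F(f)_u$. If $f_u>0$, then $L\le\exp(f_u-F(f)_u+h)\le1$. If $f_u=0$, then $L\le1$ trivially. The stopped process is thus a non-negative supermartingale. It ends at $1$ when $|R(S)|<m$, so $\mathbb P(|R(S)|<m)\le Z_0$.

*Lower bound.* Take $f=y^+$. Since $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$,
$$L\ge\exp\big(f_u-F(f)_u-C^2/n\big)\ge e^{h/2}.$$
So $e^{-ht/2}Z_t$ is a submartingale until the exploration ends, and
$$Z_0\le\mathbb E\,e^{-h|R(S)|/2}\le\mathbb P(|R(S)|<m)+e^{-hm/2}.\qquad∎$$

## Appendix B: Networks without bottlenecks

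Here we add the remaining hypotheses of Ref. [1]. For a constant $c>0$, every non-zero $p_{uv}$ is at least $c/n$. For $u\ne v$, the set $\{k:p_{uk}p_{kv}>0\}$ of *intermediaries* is empty or has at least $cn$ elements.

**Lemma 4 (Abundance of paths).** *Suppose that $W_l>0$ and $l\le cn/2$. Then (a) $W_l\ge(c/n)(c^2/2)^{l-1}$, and (b) $W_l=(1-O(l^2/n))[P^l]_{ij}$. Moreover, (c) the least $k$ with $W_k>0$, whenever one exists, is at most $1+1/c$.*

*Proof.* (a) Start from a path of positive weight and choose its interior nodes again, one at a time. At least $cn-l\ge cn/2$ choices keep it a path of positive weight. This produces at least $(cn/2)^{l-1}$ paths, each of weight at least $(c/n)^l$.

(b) Call an interior index $b$ of a walk *straight* if $v_{b-1}\ne v_{b+1}$. The only walk with no straight index alternates between $i$ and $j$. For $l\ge2$ its weight is at most $(C/n)^l$, which is $O(W_l/n)$ by (a).

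Every other walk that is not a path has a straight index $b$ with $v_b=v_a$ for some $a\ne b$. This is clear if all interior indices are straight. Otherwise some straight $b$ is adjacent to a non-straight index, and then $v_b=v_{b\pm2}$.

Fix $a$, $b$ and all nodes except $v_b$. The choice $v_b=v_a$ carries at most a fraction $(C/n)^2/[cn(c/n)^2]=O(1/n)$ of the total weight. Now sum over the at most $l^2$ pairs $(a,b)$.

(c) Take a shortest path of positive weight, of length $k$. The intermediaries of $(v_{t-1},v_{t+1})$ are at distance exactly $t$ from $i$ in the graph of possible edges. These $k-1$ sets are therefore disjoint, so $(k-1)cn\le n$. ∎

*Relative errors.* Since $[Q(PQ)^l]_{ij}\le q_i[P^l]_{ij}$, the main terms for $\Omega_l$ in Corollary 1 are at least $W_l$. By Lemma 4(a) and (c), that corollary therefore has vanishing relative error for every non-zero $[\Omega_l]_{ij}$ with $l$ fixed, and for every non-zero $1-[\Psi_l]_{ij}$ throughout its stated range.

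Under the hypothesis of Theorem 1(c), Lemma 4(b) and Eq. (6) extend the statement for $\Omega_l$ to all $l=o(\sqrt n)$. This range cannot be enlarged, because in an ER graph
$$\mathbb P(\lambda_{ij}=l)\le\frac{d^l}{n}\prod_{k=2}^l\Big(1-\frac kn\Big).$$

Finally, the classical sprinkling argument (see Ref. [7]) justifies speaking of *the* giant component, and gives the mass at infinity stated in Ref. [1].

**Lemma 5 (Uniqueness of the giant component).** *Suppose also that the network is undirected and $P$ is irreducible. Then $\mathbb P(\phi_i,\phi_j,\lambda_{ij}=\infty)\to0$. If $\rho_i$ is bounded away from zero, then $\mathbb P(\lambda_{ij}=\infty\mid\phi_i)=q_j+o(1)$.*

*Proof.* Fix $\epsilon$, take the brackets of Lemma 2, and put $\eta=h/(2C)$. The network can be coupled to contain independent networks $G_1,G_2$ with matrices $(1-\eta)P$ and $\eta P$. The brackets have margin $h/2$ for $G_1$. By Lemma 3 and Theorem 1(a), the probability that $\phi_u$ holds while the $G_1$-component of $u$ has fewer than $\eta n$ nodes is at most $(C+2)\epsilon+o(1)$.

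Condition on $G_1$, and suppose that the components of $i$ and $j$ are distinct and each have at least $\eta n$ nodes. Let $N$ count the paths of length at most $1+1/c$ between them in $G_2$. By irreducibility and Lemma 4, $\mathbb EN$ is of order $n$. Two paths sharing an edge form a connected graph, which on $k$ nodes has at least $k-1$ edges, so $\operatorname{Var}N=O(n)$. Hence $\mathbb P(N=0)\to0$, and letting $\epsilon\to0$ proves the first claim.

Applying Eq. (8) to $\{i,j\}$ with thresholds $m$ and $2m$ gives $\mathbb P(\neg\phi_i,\neg\phi_j)=q_iq_j+o(1)$. Therefore $\mathbb P(\phi_i,\lambda_{ij}<\infty)=\rho_i\rho_j+o(1)$, which proves the second claim. ∎

## Appendix C: Approximation by block models

The one statement labeled a theorem in Ref. [1] is auxiliary. It asserts that every admissible kernel is, almost everywhere, within $O(\epsilon)$ of a block model with a bounded number of blocks. We have not used it, and it needs an additional hypothesis.

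Take $V=\mathbb R$ with Gaussian $\mu$ and $\kappa(x,x')=1+e^{-(x-x')^2}$. Every finite measurable partition has an essentially unbounded cell $U$. On $U\times U$ the kernel has essential infimum $1$ and essential supremum $2$, so the error is at least $1/2$. For a continuous kernel on a compact metric space, uniform continuity does give a finite approximation, with a number of blocks that depends on the kernel.
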